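\documentclass[12pt,twoside]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{url}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{LM}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ANT}{\mathit{ANT}}
\newcommand{\J}{\mathcal{J}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\pos}{pos}

\begin{document}
\title{On the Fair Termination of Linear and Affine Programs over the Integers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An affine loop terminates over the integers exactly when its set of \emph{asymptotically non-terminating} ($\ANT$) inputs is empty, and this can be decided. Liveness properties require more, namely a comparison of $\ANT$ sets. We show that comparing two of them is at least as hard as Hilbert's tenth problem over $\Q$. From a polynomial $D$ we compute a matrix $A\in GL_n(\Z)$ and two integer linear forms $f,g$ such that $D$ has a rational zero if and only if the loop \texttt{while (f$\cdot$x>0) \{x:=Ax\}} has an infinite integer run on which $g\cdot x\le 0$ infinitely often. Together with the negative solution of Hilbert's tenth problem over $\Q$, given in a 2026 preprint, this makes fair termination and inclusion of $\ANT$ sets undecidable for deterministic linear loops with one guard and one fairness constraint. The number of variables is part of the input.

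On the positive side, we decide the emptiness of any Boolean combination of $\ANT$ sets of an affine integer loop, under an assumption that excludes one pattern of Jordan blocks. It holds for diagonalizable matrices and whenever the minimal polynomial has degree at most five. This degree is optimal: if several guards and constraints are allowed, Hilbert's tenth problem over $\Q$ already reduces to the case of degree six.
\end{abstract}

\section{Introduction}

The \emph{termination problem} asks whether a program has an infinite run. The \emph{fair termination problem} asks whether it has an infinite run on which some prescribed conditions occur infinitely often. The second question is the one to which the verification of liveness properties is usually reduced~\cite{Cook}. For instance, a program raises an alarm only finitely many times on each run exactly when it has no infinite run with infinitely many alarms.

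We study this question for the loops
$$\texttt{while (F$\cdot$x > b) \{x := A$\cdot$x+c\}},$$
whose coefficients and variables are integers, with fairness conditions given by linear inequalities. No initial condition is imposed.

Plain termination of these loops is well understood. It was shown decidable over $\R$ by Tiwari~\cite{Tiwari} and over $\Q$ by Braverman~\cite{Braverman}. Over $\Z$, the diagonalizable case was settled in~\cite{OPW} and the general case by Hosseini, Ouaknine and Worrell~\cite{HOW}. All these proofs look at the behaviour of the guard after many iterations.

Rebiha, Moura and Matringe~\cite{RMM} made this behaviour the object of the analysis. They call an input \emph{asymptotically non-terminating} ($\ANT$) if the guard holds at all but finitely many points of its orbit. Under a spectral assumption that holds for almost all matrices, they compute the $\ANT$ set as a semi-linear set. They stress that one can then take unions, intersections and complements of such sets and test them for emptiness, with liveness verification as a goal. As we recall in Section~\ref{fair}, these operations are exactly what fair termination requires.

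The assumption was removed from the emptiness test in~\cite{HOW}. We ask whether it can be removed from the rest of this calculus, perhaps with a richer representation than semi-linear sets. Our results are the following.

\begin{description}
\item[\it On fair termination over $\Z$\rm:]\mbox{}
\begin{itemize}
\item We reduce Hilbert's tenth problem over $\Q$ to the existence of a fair run for homogeneous loops with \emph{one} guard and \emph{one} fairness constraint (Theorem~\ref{main}). The matrices are invertible over $\Z$ and their Jordan blocks have size at most two. Their dimension is not bounded.
\item The reduction is unconditional. The preprint~\cite{H10Q} proves that Hilbert's tenth problem over $\Q$ is undecidable, and the undecidability of fair termination follows from it.
\end{itemize}
\item[\it On computing with $\ANT$ sets\rm:]\mbox{}
\begin{itemize}
\item Again using~\cite{H10Q}, inclusion and equality of $\ANT$ sets over $\Z$ are undecidable. Hence these sets cannot be computed, for all linear loops, in any formalism with a decidable equality test (Corollary~\ref{undec}).
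\item Under Assumption ($\J$) of Section~\ref{positive}, the emptiness of every Boolean combination of $\ANT$ sets of an affine map is decidable (Theorem~\ref{decid}). The assumption covers the matrices of~\cite{RMM} and all diagonalizable matrices.
\end{itemize}
\item[\it On the border between the two\rm:]\mbox{}
\begin{itemize}
\item Fair termination is decidable if the minimal polynomial of $A$ has degree at most five. With arbitrarily many variables, guards and constraints, it is as hard as Hilbert's tenth problem over $\Q$ for the matrices annihilated by one fixed polynomial of degree six (Theorem~\ref{six}).
\end{itemize}
\end{description}

A small program shows how a non-linear equation can hide in a linear loop.

\begin{ex}\label{motivation}\emph{(Motivating Example)} In the following loop the assignments are simultaneous.
\begin{verbatim}
while (t - u > 0) {
  t := 5t;      u := 3u-4v;          v := 4u+3v;
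  T := 5(T+t);  U := 3(U+u)-4(V+v);  V := 4(U+u)+3(V+v); }
\end{verbatim}
An integer input is $\ANT$ if and only if $t>0$ and $u^2+v^2\le t^2$, which is a convex condition. Now ask in addition that $T-U\le 0$ hold infinitely often. This can be arranged, by a choice of $T,U,V$, if and only if $u^2+v^2=t^2$. The fairness constraint selects the Pythagorean triples. Both claims are instances of Lemma~\ref{sign}.
\end{ex}

Section~\ref{prelim} collects the results that we quote and fixes the classes of programs. Section~\ref{fair} relates fair runs to $\ANT$ sets. Section~\ref{positive} gives the decision procedure. Section~\ref{degree6} treats degree six, and Section~\ref{one} proves the main theorem. Section~\ref{discussion} compares our results with earlier work, and Section~\ref{conclusion} concludes.

\section{Preliminaries}\label{prelim}

\subsection{Number Theory}

We write $\U$ for the set of complex numbers of modulus $1$. A \emph{trigonometric polynomial} is a Laurent polynomial $Q(\zeta)$ that is real on $\U$. We write $Q\ge0$ if it is non-negative on $\U$.

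\begin{thm}[Kronecker, Chebyshev, Masser]\label{kron}\mbox{}
\begin{enumerate}
\item[(a)] Let $\omega\in\U^m$ have algebraic coordinates. The closure of $\{\omega^k:k\ge k_0\}$ is a compact group $\T$ that does not depend on $k_0$. It is defined by the multiplicative relations among the coordinates of $\omega$, and a semi-algebraic description of it can be computed \textup{(see \cite{Masser,OWsimple})}.
\item[(b)] If $\alpha\in\U$ is not a root of unity and $\tau\in\U$, then $|\alpha^k-\tau|<6\pi/k$ for infinitely many $k\ge1$ \textup{\cite[Theorem 440]{HW}}.
\end{enumerate}
\end{thm}

The next statement is the growth theorem of Evertse~\cite{Evertse} and of van der Poorten and Schlickewei. It follows from \cite[Theorem 6]{FH} on multiplying the $\alpha_i$ by a suitable integer.

\begin{thm}\label{growth}
Let $\alpha_1,\dots,\alpha_m\in\U$ be algebraic, with no ratio $\alpha_i/\alpha_j$, $i\ne j$, a root of unity. Let $a_1,\dots,a_m$ be algebraic and not all zero, and let $0<\eta<1$. Then $|\sum_i a_i\alpha_i^k|\ge\eta^k$ for all large $k$.
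\end{thm}

\begin{thm}[\cite{Selmer,Osada}]\label{osada}
For $d\ge2$, the polynomial $X^d-X-1$ is irreducible over $\Q$ and its Galois group is the symmetric group $S_d$.
\end{thm}

\begin{thm}\label{h10}
No algorithm decides whether a polynomial with integer coefficients, in any number of variables, has
\textup{(a)} an integer zero \textup{\cite{Mat}};
\textup{(b)} a rational zero \textup{\cite{H10Q}}.
\end{thm}

Part (b) is used only in Corollary~\ref{undec}. We also use the decidability of Presburger arithmetic and of the theory of real closed fields. Finally, we use Kronecker's theorem that a nonzero algebraic integer other than a root of unity has a conjugate of modulus greater than $1$.

\subsection{Classes of Loop Programs}

We keep the classification of~\cite{RMM}, with integer coefficients throughout.
\begin{description}
\item[\small Homogeneous\rm:] $P(A,f)$ is \texttt{while (f$\cdot$x>0) \{x:=Ax\}}, with one linear form $f$.
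\item[\small Generalized homogeneous\rm:] $P(A,F)$ is \texttt{while (Fx>0) \{x:=Ax\}}, with one guard for each row of $F$.
\item[\small Affine\rm:] $P(A,F,b,c)$ is \texttt{while (Fx>b) \{x:=Ax+c\}}.
\end{description}
We denote the update $x\mapsto Ax+c$ by $T$.

\section{Fair Runs and ANT Sets}\label{fair}

\begin{df}
For an integer inequality $f(x)>b$, put
$$\ANT(T,f,b)=\{x\in\Z^n : f(T^kx)>b\text{ for all large }k\}.$$
We write $\ANT(A,f)$ if $b=0$ and $c=0$. For a program $P$, the set $\ANT(P)$ is the intersection of these sets over the guards of $P$.
\end{df}

\begin{df}
A \emph{fairness constraint} is an integer inequality $g(x)\le e$. Given finitely many constraints, a run is \emph{fair} if it is infinite and each constraint holds at infinitely many of its states. A program is \emph{fairly terminating} if no input in $\Z^n$ has a fair run.
\end{df}

\begin{thm}\label{equivalence}
A program $P$ is fairly terminating for the constraints $g_j(x)\le e_j$ if and only if $\ANT(P)\subseteq\bigcup_j\ANT(T,g_j,e_j)$.
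\end{thm}

\begin{proof}
The input of a fair run lies in $\ANT(P)$ and outside the union. Conversely, if $x$ has these two properties, then the run from $T^kx$ is fair for all large $k$.
\end{proof}

With no constraints, this is the termination criterion of~\cite{RMM}. When the program and the constraints are homogeneous, an input may be multiplied by a positive integer without any effect on signs. In that case we may work with rational inputs.

Both reductions rest on the following lemma. A guard forces a trigonometric polynomial to be non-negative, and a fairness constraint forces it to have a zero.

\begin{LM}\label{sign}
Let $\alpha\in\U$ be algebraic and not a root of unity, and let $0<\eta<1$. Let $Q,R$ be trigonometric polynomials with algebraic coefficients. Let $k$ range over an infinite arithmetic progression of positive integers.
\begin{enumerate}
\item[(a)] If $Q\ne0$, a real sequence $Q(\alpha^k)+O(\eta^k)$ is eventually positive if and only if $Q\ge0$.
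\item[(b)] Let $Q\ge 0$ and $v_k=kQ(\alpha^k)+R(\alpha^k)+o(1)$. If $v_k\le0$ infinitely often, then $Q$ has a zero on $\U$. If $Q$ has a zero on $\U$ and $R=-1$, then $v_k<0$ infinitely often.
\end{enumerate}
\end{LM}

\begin{proof}
Let $q$ be the step of the progression. We apply Theorems~\ref{kron} and~\ref{growth} to $\alpha^q$ and its powers.

(a) If $Q$ takes a negative value, it is below a negative constant on an arc, and $\alpha^k$ visits that arc infinitely often. If $Q\ge0$, Theorem~\ref{growth} gives $Q(\alpha^k)\ge\eta^{k/2}$ for large $k$, which exceeds the error term.

(b) If $Q$ has no zero, then $v_k\to+\infty$. If $Q(\tau)=0$, then $Q(\zeta)=O(|\zeta-\tau|^2)$ on $\U$, because $Q\ge0$. By Theorem~\ref{kron}(b) we have $kQ(\alpha^k)=O(1/k)$ along an infinite subsequence. Along it, $v_k\to-1$.
\end{proof}

\section{Boolean Combinations of ANT Sets}\label{positive}

Call an eigenvalue \emph{defective} if it is a multiple root of the minimal polynomial, that is, if it has a Jordan block of size at least two.

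\begin{ass}[$\J$]
The matrix $A$ has no two defective eigenvalues $\lambda,\lambda'$ such that $|\lambda|=|\lambda'|>1$, the number $\lambda/|\lambda|$ is a root of unity, and $\lambda'/|\lambda'|$ is not.
\end{ass}

Diagonalizable matrices satisfy ($\J$). So do the matrices satisfying Assumption ($\mathcal G$) of~\cite{RMM}, which forbids such pairs whether they are defective or not. If ($\J$) fails, then $\lambda$, $\lambda'$ and $\overline{\lambda'}$ are three distinct multiple roots of the minimal polynomial, which therefore has degree at least six.

\begin{thm}\label{decid}
Given an integer affine map $T$ whose matrix satisfies $(\J)$, and finitely many integer inequalities $f_i(x)>b_i$, one can decide whether a given Boolean combination of the sets $\ANT(T,f_i,b_i)$ is empty.
\end{thm}

We first normalize the map. Let $q$ be the number of roots of unity in the field generated by the numbers $\lambda/|\lambda|$, for the nonzero eigenvalues $\lambda$. The $q$-th powers of these numbers generate a torsion-free group. Each $\ANT(T,f_i,b_i)$ is the intersection of the $\ANT$ sets, for $T^q$, of the inequalities $f_i(T^lx)>b_i$ with $0\le l<q$. The matrix $A^q$ still satisfies ($\J$). We may thus assume that the numbers $\lambda/|\lambda|$ generate a torsion-free group.

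Write $\Q^n=E_0\oplus E_1\oplus E'$, where $E_0$ and $E_1$ are the characteristic subspaces for $0$ and $1$, and $E'$ is the $A$-stable complement. Let $x=x_0+x_1+x'$ accordingly. The map induced by $T$ on $E'$ has a rational fixed point $x^*$, and we put $y=y(x)=x'-x^*$. For $k\ge n$,
$$f_i(T^kx)-b_i=p_{i,x}(k)+f_i(A^ky),$$
where $p_{i,x}$ is a polynomial whose coefficients are rational affine functions of $x_1$.

Let $\omega=(\lambda/|\lambda|)_\lambda$, where $\lambda$ runs over the eigenvalues on $E'$, and let $\T$ be the group of Theorem~\ref{kron}(a). For $y\in E'\otimes\R$, the Jordan form gives
$$f_i(A^ky)=\sum_{(\rho,j)}\rho^kk^j\,Q_{i,\rho,j,y}(\omega^k),\qquad
Q_{i,\rho,j,y}(\zeta)=\sum_{|\lambda|=\rho}a_{i,\lambda,j}(y)\,\zeta_\lambda .$$
The $a_{i,\lambda,j}$ are computable linear forms with algebraic coefficients, and each $Q_{i,\rho,j,y}$ is real on $\T$. The characters $\zeta_\lambda$ with $|\lambda|=\rho$ are distinct on $\T$. Hence $Q_{i,\rho,j,y}$ vanishes on $\T$ only if its coefficients vanish. Its mean on $\T$ is $a_{i,\rho,j}(y)$, read as $0$ if $\rho$ is not an eigenvalue.

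The \emph{$i$-th level} of $y$ is the lexicographically largest pair $(\rho,j)$ with $Q_{i,\rho,j,y}\neq0$. It is $\bot$ if there is no such pair.

\begin{LM}\label{level}
Let $x\in\Z^n$ and $y=y(x)$. If the $i$-th level of $y$ is $\bot$, then $x\in\ANT(T,f_i,b_i)$ if and only if $p_{i,x}$ is eventually positive. If it is $(\rho,j)$, then $x\in\ANT(T,f_i,b_i)$ if and only if $Q_{i,\rho,j,y}\ge0$ on $\T$.
\end{LM}

\begin{proof}
The first case is immediate. In the second, write $Q=Q_{i,\rho,j,y}$. The sequence $f_i(A^ky)$ is rational, so the set of eigenvalues that occur in it is closed under conjugation over $\Q$. These eigenvalues are nonzero algebraic integers and are not roots of unity. Hence $\rho>1$, and
$$f_i(T^kx)-b_i=\rho^kk^j\big(Q(\omega^k)+o(1)\big).$$
If $Q$ takes a negative value, this sequence is negative infinitely often.

Suppose that $Q\ge0$. Its mean is then positive, so $a_{i,\rho,j}(y)>0$. If $j\ge1$, the eigenvalue $\rho$ is defective. By ($\J$) and the normalization, no other eigenvalue of modulus $\rho$ is defective, so $Q$ is a positive constant. If $j=0$, the error term is exponentially small and Theorem~\ref{growth} applies. In both cases the sequence is eventually positive.
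\end{proof}

\begin{proof}[Proof of Theorem~\ref{decid}]
Put the Boolean combination in disjunctive normal form, and split each disjunct according to the levels. It is then enough to decide whether some $x\in\Z^n$ has prescribed levels $\ell_i$, lies in the $i$-th $\ANT$ set for $i\in I$, and lies outside it for $i\notin I$. By Lemma~\ref{level}, this says that $x_1\in S$ and $y(x)\in C\cap O$, for the following sets.
\begin{itemize}
\item $S$ expresses the conditions on $p_{i,x}$ for the indices with $\ell_i=\bot$. It is semi-linear with rational coefficients.
\item $C$ consists of the real $y$ such that $Q_{i,\rho,j,y}=0$ whenever $(\rho,j)$ is above $\ell_i$, and $Q_{i,\ell_i,y}$ is non-negative with positive mean whenever $i\in I$ and $\ell_i\ne\bot$. It is convex.
\item $O$ consists of the real $y$ such that $Q_{i,\ell_i,y}$ takes a negative value whenever $i\notin I$ and $\ell_i\ne\bot$. It is open.
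\end{itemize}
The sets $C$ and $O$ are effectively semi-algebraic and stable under positive scalars.

Start with $V=E'\otimes\R$. As long as $C\cap V$ is non-empty and does not span $V$, replace $V$ by the largest rational subspace contained in the span of $C\cap V$. This step is effective. A basis of the span, with algebraic coordinates, is found one point at a time, and its equations are then expanded over a $\Q$-basis of a number field. Each step lowers $\dim V$, and $V$ always contains the rational points of $C$. If $C\cap V$ becomes empty, there is no solution. Otherwise we end with $C\cap V$ spanning $V$.

We claim that a solution exists if and only if
\begin{enumerate}
\item[(1)] $C\cap O\cap V\neq\emptyset$, and
\item[(2)] some $x\in\Z^n$ has $x_1\in S$ and $y(x)\in V$.
\end{enumerate}
Both conditions are decidable and both are necessary. Suppose that they hold. The convex cone $C\cap V$ spans $V$, so its interior in $V$ is dense in it. Since $O$ is open, (1) shows that $C\cap O\cap V$ has non-empty interior in $V$. This interior is a cone, so it contains an integer vector $v$. Take $x$ as in (2). For a large integer $m$, the point $x+mv$ has the same component $x_1$, and $y(x+mv)=m(v+y(x)/m)$ lies in $C\cap O$.
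\end{proof}

\begin{cor}\label{five}
Fair termination over $\Z$ is decidable for affine programs satisfying $(\J)$. In particular, it is decidable when $A$ is diagonalizable or has a minimal polynomial of degree at most five.
\end{cor}

\section{Generalized Homogeneous Programs of Degree Six}\label{degree6}

The proof above works because leaving an $\ANT$ set is, within a level, an \emph{open} condition. Lemma~\ref{sign}(b) shows that without ($\J$) it can be an equation.

\begin{thm}\label{six}
From a polynomial $D$ with integer coefficients one can compute a program $P(A,F)$, with $A$ annihilated by $(X-5)^2(X^2-6X+25)^2$, and finitely many homogeneous fairness constraints, such that the program has a fair run if and only if $D$ has a rational zero.
\end{thm}

\begin{proof}
Write each unknown of $D$ as a difference of two unknowns greater than $1$, and expand. Introduce new unknowns to compute the monomials, using $2XY=(X+Y)^2-X^2-Y^2$ for products. The equation $Y=X^2$ is equivalent to $(2X)^2+(Y-1)^2=(Y+1)^2$, and the three numbers being squared are positive when $X>1$. Finally, replace the constant $1$ by an unknown $t_0$. We obtain a system $\Sigma$ of homogeneous linear equations and of equations $t_a^2+t_b^2=t_c^2$. It has a solution in positive rationals if and only if $D$ has a rational zero.

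Call a pair $m=(t,w)\in\Q\times\Q(i)$ a \emph{cell}. Put
$$\Lambda m=(5t,(3+4i)w),\qquad s(m)=t-\re w,\qquad \widehat m(\zeta)=t-\re(w\zeta).$$
Then $s(\Lambda^km)=5^k\,\widehat m(\alpha^k)$, where $\alpha=(3+4i)/5$ is not a root of unity. We use a cell $(t_l,0)$ for each unknown of $\Sigma$. For each equation $t_a^2+t_b^2=t_c^2$ we use two new unknowns $w,w'\in\Q(i)$ and four \emph{marked} cells
$$(t_a,w),\qquad(t_b,w'),\qquad(t_a+t_b,\,w+w'),\qquad(t_c,\,w+iw').$$
Let $V$ be the space of the tuples of cells obtained when the $t_l$ satisfy the linear equations of $\Sigma$. It is stable under $\Lambda$.

A state consists of an element of $V$ and of one more cell $v_m$ for each marked cell $m$. The update is $m:=\Lambda m$ and $v_m:=\Lambda(v_m+m)$. There is a guard $s(m)>0$ for each cell of the tuple, and a constraint $s(v_m)\le0$ for each marked cell. The states with all cells in $\Z\times\Z[i]$ form a stable lattice, and a basis of it gives an integer program. The update is the product of $\Lambda$ and a commuting map $\mathrm{id}+\nu$ with $\nu^2=0$. It is therefore annihilated by the stated polynomial.

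After $k$ steps, $v_m$ has become $\Lambda^k(v_m+km)$. By Theorem~\ref{equivalence} and Lemma~\ref{sign}, there is a fair run if and only if some tuple of $V$ has $t>0$ and $|w|\le t$ in all cells, and $|w|=t$ in the marked cells. For the ``if'' direction, take $v_m=(-1,0)$.

Equality in the first three marked cells forces $w$ and $w'$ to have the same argument. Then $|w+iw'|^2=t_a^2+t_b^2$, and equality in the fourth cell says that $t_a^2+t_b^2=t_c^2$. Conversely, a positive solution of $\Sigma$ gives such a tuple, with $w=t_a$ and $w'=t_b$.
\end{proof}

If one initial equation is allowed, Matiyasevich's theorem suffices for undecidability.

\begin{cor}\label{mrdp}
Given a program and constraints as in Theorem~\ref{six}, and an integer linear form $h$, it is undecidable whether some integer input with $h(x)=1$ has a fair run.
\end{cor}

\begin{proof}
Take $h=t_0$. Such an input gives a solution of $\Sigma$ in positive integers with $t_0=1$, hence an integer zero of $D$. Conversely, an integer zero gives such a solution. For each quadratic equation take $w=\epsilon t_a$ and $w'=\epsilon t_b$, with $\epsilon=\pm i$. The guard of a marked cell $(t,w)$ fails at time $k$ only if $w\alpha^k=t$. As $\alpha$ is not a root of unity, this never happens for the first three cells, and it happens for the fourth for at most one sign of $\epsilon$. Choosing the other sign, and $v_m=(-1,0)$, gives a fair run. We conclude by Theorem~\ref{h10}(a).
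\end{proof}

\section{Homogeneous Programs with One Constraint}\label{one}

We now come to the main result.

\begin{thm}\label{main}
From a polynomial $D\in\Z[u_1,\dots,u_r]$ one can compute an integer $n$, a matrix $A\in GL_n(\Z)$ with Jordan blocks of size at most two, and integer linear forms $f,g$, such that the following are equivalent.
\begin{enumerate}
\item[(1)] $D$ has a rational zero.
\item[(2)] $P(A,f)$ has a fair run for the single constraint $g(x)\le0$.
\item[(3)] $\ANT(A,f)\not\subseteq\ANT(A,g)$.
\end{enumerate}
\end{thm}

Section~\ref{degree6} used several constraints for each quadratic equation. One constraint only gives a single common zero $\tau$ of a family of trigonometric polynomials. With cells over $\Q(i)$ one could rotate $\tau$ to $1$, and the problem would become convex. We prevent this by taking the coefficients of the polynomials in three different number fields. The Galois conjugates of the one number $\tau$ then serve as the unknowns of $D$.

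Subsection~\ref{fields} introduces the fields. Subsection~\ref{twisted} encodes $D$ as a linear system twisted by $\tau$, and Subsection~\ref{cells} expresses that system by non-negative trigonometric polynomials. Subsection~\ref{single} checks all of them with one guard.

\subsection{Three number fields}\label{fields}

We may assume $r\ge1$. Put $e=r+1$ and $d=72e+3$, and let $\mu_1,\dots,\mu_d$ be the roots of $X^d+X^{d-1}-1$. They are algebraic units. Their inverses are the roots of $X^d-X-1$, so their Galois group is $S_d$.

\begin{LM}\label{roots}
The roots can be numbered so that $\mu_2=\overline{\mu_1}\neq\mu_1$, $|\mu_1|>1$, and $|\mu_i|<|\mu_1|$ for $i\ge3$. Then $\alpha=\mu_1/\mu_2$ is not a root of unity, and $\Q(\alpha)=\Q(\mu_1,\mu_2)$.
\end{LM}

\begin{proof}
As $d$ is odd, $X^d-X-1$ has a real root and is negative on $(-\infty,1]$. The product of the moduli of its roots is $1$. So the least modulus $\delta$ of a root is smaller than $1$ and is attained only at non-real roots. Such a root lies on the two circles $|X|=\delta$ and $|X+1|=\delta^d$, so there is exactly one conjugate pair of them. This gives the numbering.

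If $\mu_1^k=\mu_2^k$ for some $k\ge1$, the Galois action would make all the $\mu_i^k$ equal, contradicting $|\mu_3|<|\mu_1|$.

Finally, suppose that $\mu_i/\mu_j=\mu_1/\mu_2$ with $i\ne j$ and $(i,j)\ne(1,2)$. Since $\alpha^2\neq1$, one of $i,j$ lies outside $\{1,2\}$. Exchanging it with an index outside $\{1,2,i,j\}$ shows that two roots coincide, which is false. So $\alpha$ has $d(d-1)$ conjugates.
\end{proof}

Put
$$L=\Q(\mu_1),\qquad N=\Q(\mu_1,\mu_2),\qquad K=N\cap\R,\qquad\Gamma=N\cap\U.$$
The field $N$ is stable under complex conjugation, but $L$ is not. The embeddings of $L$ are the maps $\sigma_i:\mu_1\mapsto\mu_i$. Those of $N$ are the maps $\sigma_{ij}:(\mu_1,\mu_2)\mapsto(\mu_i,\mu_j)$ with $i\neq j$. Those of $K$ correspond to the unordered pairs $\{i,j\}$.

For $c\in N$ we write $c_{ij}=\sigma_{ij}(c)$. If $\gamma\in\Gamma$, then $\gamma_{ij}\gamma_{ji}=\sigma_{ij}(\gamma\overline\gamma)=1$.

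\subsection{From polynomial equations to twisted linear systems}\label{twisted}

For $c\in N$ and $\gamma\in\Gamma$, define a $\Q$-linear map of $L$ by
$$X_c(\gamma):z\mapsto\Tr_{N/L}(c\,\gamma\,\overline z).$$
Let $\mathcal R$ be the unital $\Q$-algebra of functions $\Gamma\to \mathrm{End}_\Q(L)$ generated by the $X_c$. Let $\mathcal O$ be the set of functions $h:\Gamma\to\Q$ such that $h\cdot\mathrm{id}\in\mathcal R$. It is a $\Q$-algebra. To \emph{compute} an element $h$ of $\mathcal O$ means to compute an expression for $h\cdot \mathrm{id}$ in the $X_c$.

For distinct indices $i,j,l$, put $H_{ijl}(\gamma)=\gamma_{ij}\gamma_{jl}\gamma_{li}$.

\begin{LM}\label{cycles}
For every $C\in\Q[X,Y,Z]$, the function
$$h(\gamma)=\sum_{i,j,l\text{ distinct}}C(\mu_i,\mu_j,\mu_l)\,H_{ijl}(\gamma)$$
belongs to $\mathcal O$ and can be computed.
\end{LM}

\begin{proof}
The Galois group permutes the terms, so $h(\gamma)\in\Q$. Let $\Omega=\Q(\mu_1,\dots,\mu_d)$, and identify $L\otimes\Omega$ with $\Omega^d$ by the $\sigma_i$. We have
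$$\sigma_i\big(X_c(\gamma)z\big)=\sum_{j\ne i}c_{ij}\gamma_{ij}\,\sigma_j(z).$$
Thus $X_c(\gamma)=\sum_{i\neq j}c_{ij}\gamma_{ij}E_{ij}$, where the $E_{ij}$ are the matrix units. The vectors $(c_{ij})_{i\ne j}$, for $c\in N$, span $\Omega^{d(d-1)}$. So the $\Omega$-span of $\mathcal R$ contains each function $Y_{ij}:\gamma\mapsto\gamma_{ij}E_{ij}$. It then contains
$$Y_{ij}Y_{jl}Y_{li}=H_{ijl}E_{ii}\qquad\text{and}\qquad Y_{pi}\,(H_{ijl}E_{ii})\,Y_{ip}=H_{ijl}E_{pp}\quad(p\ne i).$$
Summing, it contains $H_{ijl}\cdot\mathrm{id}$, and hence $h\cdot\mathrm{id}$.

We have obtained an explicit identity $h\cdot\mathrm{id}=\sum_\nu\omega_\nu R_\nu$ with $\omega_\nu\in\Omega$ and $R_\nu\in\mathcal R$. In a $\Q$-basis of $L$, the matrices of $h(\gamma)\,\mathrm{id}$ and of the $R_\nu(\gamma)$ are rational. So the identity remains true when each $\omega_\nu$ is replaced by $\Tr_{\Omega/\Q}(\omega_\nu)/[\Omega:\Q]$.
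\end{proof}

The next lemma shows that the products $H_{ijl}$ can store any point of $\Q^r$.

\begin{LM}\label{decode}
One can compute $h_0,\dots,h_r\in\mathcal O$ with the following property. For every $u\in\Q^r$ there is $\tau\in\Gamma$ such that $\gamma=\tau^{-4}$ satisfies $h_0(\gamma)\ne0$ and $h_i(\gamma)=u_ih_0(\gamma)$ for $1\le i\le r$.
\end{LM}

\begin{proof}
Let $\mathcal V$ be the space of polynomials in $\Q[X,Y,Z]$ of total degree at most $12e$, with its monomial basis. Write $C^\vee(X,Y,Z)=C(Y,X,Z)$ and $\mu_{ijl}=(\mu_i,\mu_j,\mu_l)$. Consider the linear conditions on $C\in\mathcal V$
\begin{equation}\label{interp}
C(\mu_{ijl})=H_{ijl}(\gamma)\,C^\vee(\mu_{ijl})\qquad\text{for all distinct }i,j,l.
\end{equation}
The monomials $M$ of degree less than $d$ in each variable span all functions on the points $\mu_{ijl}$. So \eqref{interp} is equivalent to the equations
$$\sum_{i,j,l\text{ distinct}}M(\mu_{ijl})\Big(C(\mu_{ijl})-H_{ijl}(\gamma)C^\vee(\mu_{ijl})\Big)=0,$$
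one for each such $M$. By Lemma~\ref{cycles}, the matrix $\Xi$ of this system has its entries in $\mathcal O$. The same is true of $G=\Xi^\top\Xi$ and of its adjugate. Put $M_0=X^4Z^{4e+4}$ and $M_i=X^3Y^iZ^{4e+4}$, and define
$$h_0=\adj(G)_{M_0,M_0},\qquad h_i=\tfrac14\adj(G)_{M_i,M_0}\quad(1\le i\le r).$$

Given $u$, let
$$\kappa(X,Y)=X+Y^e+\sum_{i=1}^ru_iY^i,\qquad C_0=\big(\kappa(X,Y)\,\kappa(Y,Z)\,\kappa(Z,X)\big)^4 .$$
The total degree of $C_0$ is $12e$. For $i\ne j$ we have $\mu_i\notin\Q(\mu_j)$, so $\kappa(\mu_i,\mu_j)\neq0$. Take $\tau=\kappa(\mu_2,\mu_1)/\kappa(\mu_1,\mu_2)\in\Gamma$. Then
$$H_{ijl}(\gamma)=C_0(\mu_{ijl})/C_0^\vee(\mu_{ijl}),$$
so $C_0$ satisfies \eqref{interp}.

Let $C$ be any solution of \eqref{interp}. The polynomial $CC_0^\vee-C_0C^\vee$ has degree at most $24e$ and vanishes at all the $\mu_{ijl}$. Split the roots into three disjoint sets of size $24e+1$. The polynomial vanishes on their product, so it is zero. Now consider the six polynomials obtained by applying $\kappa$ to an ordered pair of distinct variables. Each is irreducible, being monic of degree one in its first variable. They are pairwise non-proportional, because $e\ge2$. So $C_0$ and $C_0^\vee$ are coprime, and $C_0$ divides $C$. Comparing degrees gives $C\in\Q C_0$.

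The rational symmetric matrix $G(\gamma)$ thus has kernel $\Q C_0$. Its adjugate is therefore a nonzero multiple of $C_0C_0^\top$, where $C_0$ is read as a column of coefficients. The coefficient of $Z^{4e+4}$ in $C_0$ is $\kappa(X,Y)^4$. Hence the coefficient of $M_0$ is $1$ and that of $M_i$ is $4u_i$, which proves the lemma.
\end{proof}

\begin{prop}\label{subspace}
One can compute an integer $s\ge1$ and a $K$-subspace $W\subseteq N^s$ such that $D$ has a rational zero if and only if
\begin{equation}\label{star}
\text{there are }\tau\in\Gamma\text{ and }z\in L^s\text{ with }\tau^2z\in W\text{ and }\re(\tau^2z_1)>0 .
\end{equation}
\end{prop}

\begin{proof}
Call \emph{twisted equation} an equation
$$\sum_lc_lz_l=\gamma\,\overline{\sum_lc'_lz_l},$$
with coefficients $c_l,c_l'\in N$ that do not depend on $\gamma$, and with unknowns $z_l\in L$. Ordinary linear equations are the case $c'=0$.

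Fix an $L$-basis $(\beta_j)$ of $N$. The relation $z'=X_c(\gamma)z$ holds if and only if there are $y_j\in L$ with
$$\sum_j\beta_jy_j=\gamma\overline z\qquad\text{and}\qquad z'=\sum_j\Tr_{N/L}(c\beta_j)\,y_j .$$
By induction on expressions, for each $R\in\mathcal R$ the relation $z'=R(\gamma)z$ is defined by a finite system of twisted equations with auxiliary unknowns.

Let $h\in\mathcal O$ be the homogenization of $D$, evaluated at $h_0,\dots,h_r$, with $h_0$ as the homogenizing variable. Form a twisted system, in unknowns $z_1,\dots,z_s$, that expresses
$$z_1=h_0(\gamma)z_2\qquad\text{and}\qquad h(\gamma)z_2=0.$$
For $\gamma=\tau^{-4}$ and $B=\tau^2z$, a twisted equation reads $\sum_lc_lB_l=\overline{\sum_lc_l'B_l}$. This is $K$-linear in $B$ and does not involve $\tau$. Let $W\subseteq N^s$ be the subspace defined by all these equations.

If \eqref{star} holds, then $z_1\ne0$. Hence $z_2\neq0$, $h_0(\gamma)\ne0$ and $h(\gamma)=0$. The rational numbers $h_i(\gamma)/h_0(\gamma)$ then form a zero of $D$.

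Conversely, let $u$ be a rational zero, and take $\tau$ from Lemma~\ref{decode}. Then $h(\gamma)=0$, so the system has a solution for every $z_2\in L$. Since $\mu_1$ is not real, one of the choices $z_2\in\{\pm1,\pm\mu_1\}$ gives $\re(\tau^2h_0(\gamma)z_2)>0$.
\end{proof}

\subsection{From twisted linear systems to cell systems}\label{cells}

From now on, a \emph{cell} is a triple $m=(t,w,z)$ in $\mathcal M=K\times N\times L$. Put $\rho=(\mu_1\mu_2)^2>1$ and
\begin{align*}
\Lambda m&=(\mu_1^2\mu_2^2\,t,\ \mu_1^3\mu_2\,w,\ \mu_1^4\,z)=(\rho t,\ \rho\alpha w,\ \rho\alpha^2z),\\
\theta(m)&=\Tr_{K/\Q}(t)+\Tr_{N/\Q}(w)+\Tr_{L/\Q}(z),\\
\widehat m(\zeta)&=t+2\re(w\zeta)+2\re(z\zeta^2).
\end{align*}
The map $m\mapsto\widehat m$ is injective, the mean of $\widehat m$ is $t$, and $\widehat{\Lambda m}(\zeta)=\rho\,\widehat m(\alpha\zeta)$. In the three traces of $\Lambda^km$, every term that involves a root $\mu_i$ with $i\ge3$ is exponentially smaller than $\rho^k$, by Lemma~\ref{roots}. Hence, for some $\eta<1$,
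\begin{equation}\label{trace}
\theta(\Lambda^km)=\rho^k\big(\widehat m(\alpha^k)+O(\eta^k)\big).
\end{equation}
We call $m$ \emph{non-negative} if $\widehat m\ge0$.

\begin{df}
A \emph{cell system} consists of a finite set $Y$, an element $y_0\in Y$, integer \emph{offsets} $j(y)\ge0$, and finitely many homogeneous linear equations with rational coefficients on cells $(m_y)_{y\in Y}$. Each equation involves only first components, only second components, or only third components.

A \emph{solution} is a family of non-negative cells satisfying the equations, with $m_{y_0}\ne0$, for which there is $\tau\in\U$ such that $\widehat{m_y}(\alpha^{j(y)}\tau)=0$ for all $y\in Y$.
\end{df}

\begin{prop}\label{system}
One can compute a cell system that has a solution if and only if \eqref{star} holds.
\end{prop}

\begin{proof}
We use the following observation, valid for $\xi\in\U$:
\begin{equation}\label{tight}
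(2t,-w,0)\text{ is non-negative and vanishes at }\xi\iff t\ge0\text{ and }w\xi=t .
\end{equation}

Let $b_1,\dots,b_p$ be a family that spans $W$ over $K$ and is closed under negation. In this proof $b_{i,l}$ is the $l$-th coordinate of $b_i$, and sums over $i$ run from $1$ to $p$. We take unknowns $t_i,t'_l,t''\in K$, $w_{i,j}\in N$ and $z_l\in L$, for $0\le i\le p$, $0\le j<[N:\Q]$ and $1\le l\le s$. By Lemma~\ref{roots}, each $c\in N$ is uniquely of the form $\sum_jc_j\alpha^{-j}$ with $c_j\in\Q$. We put $w_i[c]=\sum_jc_jw_{i,j}$. The cells are
\begin{align*}
\text{(i)}\quad&\big(2t_i,\ -w_{i,j},\ 0\big),&&\text{with offset }j;\\
\text{(ii)}\quad&\big(2t'_l,\ -w_0[1]-\textstyle\sum_iw_i[\re b_{i,l}],\ 0\big),&&\text{with offset }0;\\
\text{(iii)}\quad&\big(2t'_l,\ -w_0[1]-2\textstyle\sum_iw_i[b_{i,l}],\ z_l\big),&&\text{with offset }0;\\
\text{(iv)}\quad&\big(2t'',\ -\textstyle\sum_iw_i[\re b_{i,1}],\ 0\big),&&\text{with offset }0.
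\end{align*}
The last one is $m_{y_0}$. Each component is a rational linear form in the unknowns of its own field. So the families of this shape are exactly the solutions of a computable list of equations of the permitted kind.

Consider a solution, and put $B=\sum_it_ib_i\in W$. Cell (iv) is nonzero, so \eqref{tight} gives $t''>0$ and shows that $\tau\in N$. Thus $\tau\in\Gamma$. Applied to the cells (i), it gives $w_{i,j}=\alpha^{-j}t_i/\tau$, and so $w_i[c]=ct_i/\tau$. Applied to (ii) and (iv), it then gives
$$t'_l=t_0+\re B_l\qquad\text{and}\qquad t''=\re B_1 .$$
For $\zeta\in\U$ put $\xi=\zeta/\tau$. We have
\begin{equation}\label{model}
|1-\xi|^2\big(t_0-2\re(B_l\xi)\big)=2(t_0+\re B_l)-2\re\big((t_0+2B_l)\xi\big)+2\re(B_l\xi^2).
\end{equation}
The polynomial of cell (iii) differs from \eqref{model} by $2\re\big((\tau^2z_l-B_l)\xi^2\big)$. It has a double zero at $\xi=1$, because it is non-negative and vanishes there. So does \eqref{model}. Hence the difference and its derivative along $\U$ vanish at $\xi=1$. This says that the real and imaginary parts of $\tau^2z_l-B_l$ are zero. Thus $\tau^2z=B\in W$ and $\re B_1>0$, which is \eqref{star}.

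Conversely, assume \eqref{star}. Write $B=\tau^2z=\sum_it_ib_i$ with non-negative $t_i\in K$, and take an integer $t_0\ge2\max_l|B_l|$. Define $w_{i,j}$, $t'_l$ and $t''$ by the formulas above. By \eqref{tight} and \eqref{model}, this is a solution.
\end{proof}

\subsection{From cell systems to a single guard}\label{single}

One guard can inspect many cells if the loop rotates them through a cyclic array. However, the state space must be stable under the rotation, so it cannot impose equations on particular entries. We impose instead some rotation-invariant conditions on sums of entries. The fairness constraint will force most entries to be zero, and these conditions will then reduce to the desired equations.

For an array $m:\Z/q\Z\to\mathcal M$ we write $(Sm)(l)=m(l+1)$, and we let $\Lambda$ act on each entry.

\begin{LM}\label{array}
From a cell system one can compute an even integer $q\ge4$, a rational space $\mathcal A$ of arrays that is stable under $S$ and $\Lambda$, a map $\pos:Y\to\Z/q\Z$, and a set $Z\subseteq\Z/q\Z$, with the following properties.
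\begin{enumerate}
\item[(a)] The position $\pos(y_0)$ is even, and it is the only even position outside $Z$.
\item[(b)] If $m\in\mathcal A$ vanishes on $Z$, the cells $m(\pos(y))$ satisfy the equations of the system.
\item[(c)] Every solution is of the form $m_y=m(\pos(y))$, for an array $m\in\mathcal A$ that has non-negative entries, vanishes on $Z$, and is nonzero at some odd position.
\end{enumerate}
\end{LM}

\begin{proof}
Clear denominators in the equations. Add enough copies of the cells, including at least one copy of $m_{y_0}$, together with equations saying that each copy equals its original. The $i$-th equation can then be written as
$$\pi_i\Big(\sum_{y\in Y_i'}m_y\Big)=\pi_i\Big(\sum_{y\in Y''_i}m_y\Big),$$
where $\pi_i$ is one of the three coordinate projections and $Y_i',Y_i''$ are disjoint, possibly empty, sets of cells.

Attach distinct odd primes $p_i$ to the equations, and let $\Pi$ be their product. Add an \emph{echo} cell for each pair $(i,\nu)$ with $2\le\nu<p_i$. Add a \emph{ballast} cell for each tuple $(\nu_i)_i$ with $0\le\nu_i<p_i$. Let $p_0$ be an odd prime larger than all the $p_i$ and than the total number of cells, and put $q=2p_0\Pi^2$. By the Chinese remainder theorem, we can give each cell a position by prescribing its residues.
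\begin{itemize}
\item Modulo $2$, the position of $y_0$ is $0$ and all other positions are $1$.
\item Modulo $p_0$, distinct cells have distinct positions.
\item Modulo $p_i^2$, the cells of $Y'_i$ are at $0$ and those of $Y_i''$ are at $p_i$. The echo cell $(i,\nu)$ is at $\nu p_i$, a ballast cell is at $1+\nu_ip_i$, and every other cell is at $1$.
\end{itemize}
Let $Z$ be the set of unoccupied positions. Then (a) holds.

For $v\in\Z/p_i^2\Z$, let $\Sigma_i(m,v)$ be the sum of the entries $m(l)$ with $l\equiv v\pmod{p_i^2}$. Define $\mathcal A$ by the conditions
$$\pi_i\,\Sigma_i(m,v)=\pi_i\,\Sigma_i(m,v+p_i)\qquad\text{for all }i\text{ and }v.$$
This space is stable under $S$ and $\Lambda$. If $m$ vanishes on $Z$, the condition for $v=0$ is the $i$-th equation. This proves (b).

For (c), extend a solution to the copies, and put $0$ on $Z$. Give each echo cell $(i,\nu)$ the value $\sum_{y\in Y_i'}m_y$. The conditions with $v\equiv0\pmod{p_i}$ then hold. Let $R_i$ be the sum of the non-ballast cells placed at $1$ modulo $p_i^2$. Give the ballast cell $(\nu_i)_i$ the value
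$$\sum_{i:\ \nu_i\neq0}\frac{p_i}{\Pi}\,R_i .$$
Consider $\Sigma_i(m,1+\nu p_i)$ for $0\le\nu<p_i$. The non-ballast cells contribute $R_i$ if $\nu=0$, and nothing otherwise. The $i$-th summands of the ballast cells contribute $R_i$ if $\nu\ne0$, and nothing otherwise. The remaining summands contribute an amount that does not depend on $\nu$. So the conditions with $v\equiv1\pmod{p_i}$ hold. For all other $v$, both sides are zero. Every entry is a non-negative combination of non-negative cells, and a copy of $m_{y_0}$ occupies an odd position.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Statements (2) and (3) are equivalent by Theorem~\ref{equivalence}. By Propositions~\ref{subspace} and~\ref{system}, statement (1) says that a certain cell system has a solution. Apply Lemma~\ref{array} to that system.

\emph{The program.} Let $\varepsilon(t,w,z)=(t,0,0)$, and define a map on arrays by
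$$(\Phi m)(l)=\sum_{y\in Y}\Lambda^{j(y)}\,m(l+\pos(y))+\sum_{l'\in Z}\varepsilon\big(m(l+l')\big).$$
It commutes with $S$ and $\Lambda$. A state is a triple $(m,v,c)$. Here $m\in\mathcal A$, the array $v$ is arbitrary, and $c:\Z/q\Z\to\Q$ has sum zero on the even positions and sum zero on the odd positions. Put
\begin{gather*}
A(m,v,c)=\big(\Lambda Sm,\ \Lambda S(v+\Phi m),\ Sc\big),\\
f(m,v,c)=\theta(m(0))+c(0),\qquad g(m,v,c)=\theta(v(0)).
\end{gather*}
The states whose components are all algebraic integers form a full lattice, on which $f$ and $g$ take integer values. Since the $\mu_i$ are units, $A$ maps this lattice onto itself. In a basis of the lattice we thus have $A\in GL_n(\Z)$. Moreover, $A$ is the product of the diagonalizable map $(\Lambda S,\Lambda S,S)$ and a commuting map $\mathrm{id}+\nu$ with $\nu^2=0$. Its Jordan blocks therefore have size at most two.

For $x=(m,v,c)$ and $k\equiv l\pmod q$, we have
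$$f(A^kx)=\theta\big(\Lambda^km(l)\big)+c(l),\qquad g(A^kx)=\theta\Big(\Lambda^k\big(v(l)+k\,(\Phi m)(l)\big)\Big).$$
We use \eqref{trace} and Lemma~\ref{sign}(a) on each residue class, recalling that $\rho>1$. The sequence $f(A^kx)$ is eventually positive if and only if
\begin{equation}\label{guard}
\text{every }m(l)\text{ is non-negative, and }c(l)>0\text{ whenever }m(l)=0 .
\end{equation}
Writing $t(l)$ for the first component of $m(l)$, the polynomial of $(\Phi m)(0)$ is
\begin{equation}\label{penalty}
\zeta\mapsto\sum_{y\in Y}\rho^{j(y)}\,\widehat{m(\pos(y))}\big(\alpha^{j(y)}\zeta\big)+\sum_{l\in Z}t(l).
\end{equation}
Under \eqref{guard} all its terms are non-negative, and likewise for the other entries of $\Phi m$.

\emph{Statement (3) gives a solution.} Let $x\in\ANT(A,f)\setminus\ANT(A,g)$. Then $g(A^kx)\le0$ for infinitely many $k$ in some residue class modulo $q$. Replacing $x$ by an iterate, we may assume that this is the class of $0$. By Lemma~\ref{sign}(b), the polynomial \eqref{penalty} has a zero $\tau\in\U$, and each of its terms vanishes at $\tau$. A non-negative cell with mean zero is zero, so $m$ vanishes on $Z$.

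By Lemma~\ref{array}(b), the cells $m_y=m(\pos(y))$ satisfy the equations. They are non-negative and have the required zeros. By \eqref{guard} and Lemma~\ref{array}(a), the function $c$ is positive at all even positions other than $\pos(y_0)$. Its sum over the even positions is zero, so $c(\pos(y_0))<0$. Hence $m_{y_0}\neq0$, by \eqref{guard} again. We have found a solution.

\emph{A solution gives statement (3).} Take $m$ from Lemma~\ref{array}(c). It is nonzero at the even position $\pos(y_0)$ and at some odd position. Let $c=1-q/2$ at these two positions and $c=1$ elsewhere. Let $v(l)=(-1,0,0)$ for all $l$. Then \eqref{guard} holds, and \eqref{penalty} vanishes at $\tau$. By Lemma~\ref{sign}(b), we have $g(A^kx)<0$ for infinitely many $k$. A positive multiple of $x$ lies in the lattice, and it belongs to $\ANT(A,f)\setminus\ANT(A,g)$.
\end{proof}

\begin{cor}\label{undec}
By Theorem~\ref{h10}(b), the following problems over $\Z$, with the number of variables part of the input, are undecidable:
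\begin{itemize}
\item fair termination of a homogeneous program with one fairness constraint;
\item inclusion of the $\ANT$ sets of two homogeneous programs with the same matrix;
\item equality of the $\ANT$ sets of two generalized homogeneous programs with the same matrix and at most two guards;
\item fair termination, with any number of constraints, of generalized homogeneous programs whose minimal polynomial has degree at most six.
\end{itemize}
In particular, no algorithm computes the $\ANT$ sets of all linear programs over $\Z$ in a formalism in which equality of the represented subsets of $\Z^n$ is decidable.
\end{cor}

\begin{proof}
The first two items follow from Theorem~\ref{main}. For the third, compare $P(A,f)$ with $P(A,(f,g))$. The fourth follows from Theorem~\ref{six}. The last assertion follows from the third item.
\end{proof}

\section{Discussion}\label{discussion}

\subsubsection*{Related work\rm:}
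The closest positive results are those of~\cite{RMM} and~\cite{HOW}. The first describes $\ANT$ sets as semi-linear sets under a spectral assumption. The second decides, for every matrix, whether an intersection of $\ANT$ sets is empty. Theorem~\ref{decid} allows complements as well, for a class of matrices whose $\ANT$ sets need not be semi-linear. Theorem~\ref{main} shows that, for arbitrary matrices, a single complement already brings in Hilbert's tenth problem over $\Q$. See~\cite{survey} for a survey of the area.

The undecidability results for loop termination that we know of use richer programs. They allow polynomial guards~\cite{XZ}, a branch in the loop body~\cite{BGM}, or, in the recent preprints~\cite{SLC1,SLC2}, a body given by arbitrary linear constraints. For linear dynamical systems, \cite{KKOW} proves the undecidability of a multiple reachability problem with semi-algebraic sets. In Theorem~\ref{main} the body is one invertible linear map, there is no initial condition, and the whole instance contains two inequalities.

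Whether a \emph{given} input is $\ANT$ is a form of the Ultimate Positivity Problem. It is decidable for simple recurrences~\cite{OWsimple}, as are the prefix-independent $\omega$-regular properties of their signs~\cite{AKKOW}. Recent preprints also decide the Skolem Problem, and Positivity for simple recurrences~\cite{Skolem,Pos}. From order six on, deciding Ultimate Positivity would have consequences for open questions in Diophantine approximation~\cite{OWlow}. Our reductions do not depend on those questions, since Lemma~\ref{sign}(b) holds for every irrational angle.

\subsubsection*{Ideas taken from earlier work\rm:}
The sequence $k(1-\cos k\vartheta)$ behind Lemma~\ref{sign}(b) comes from the hardness proof of Ouaknine and Worrell~\cite{OWlow}. The use of Theorem~\ref{growth} to handle non-negative dominant terms is from~\cite{OWsimple,OPW}. The descent to a rational subspace in Theorem~\ref{decid} follows Braverman~\cite{Braverman}. Lemma~\ref{cycles} is in the spirit of the description of quiver invariants by oriented cycles~\cite{LBP}. Coprime periods were used in hardness proofs for recurrences by Blondel and Portier~\cite{BP}. Encoding linear systems by marginal sums and forced zeros, as in Lemma~\ref{array}, recalls the universality theorem of De Loera and Onn~\cite{DLO}.

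\subsubsection*{Scope of the results\rm:}
Corollary~\ref{undec} relies on the preprint~\cite{H10Q}. The two reductions, the decision procedure and Corollary~\ref{mrdp} do not. The dimension in the reductions grows with $D$, and we claim nothing for a fixed number of variables or for real inputs. Assumption ($\J$) is sufficient for decidability, but we do not claim that every matrix violating it is hard. The Ultimate Positivity Problem is not settled here.

\section{Conclusions}\label{conclusion}

The emptiness of the $\ANT$ set of an affine integer loop can always be decided. We showed that all Boolean combinations of such sets can be handled as well, as long as one pattern of Jordan blocks is absent. Without that restriction, the inclusion of one $\ANT$ set in another can express the absence of rational points on an arbitrary hypersurface. In view of~\cite{H10Q}, the step from termination to liveness therefore loses decidability, already for the loop \texttt{while (f$\cdot$x>0) \{x:=Ax\}}.

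\begin{thebibliography}{99}\small

\bibitem{AKKOW} S. Almagor, T. Karimov, E. Kelmendi, J. Ouaknine, J. Worrell. Deciding $\omega$-regular properties on linear recurrence sequences. \emph{Proc. ACM Program. Lang.} 5 (POPL), 2021.

\bibitem{BGM} A. M. Ben-Amram, S. Genaim, A. N. Masud. On the termination of integer loops. \emph{ACM Trans. Program. Lang. Syst.} 34(4), 2012.

\bibitem{survey} A. M. Ben-Amram, S. Genaim, J. Ouaknine, J. Worrell. Termination analysis of linear-constraint programs. arXiv:2509.06752.

\bibitem{BP} V. D. Blondel, N. Portier. The presence of a zero in an integer linear recurrent sequence is NP-hard to decide. \emph{Linear Algebra Appl.} 351--352, 2002.

\bibitem{Braverman} M. Braverman. Termination of integer linear programs. In \emph{CAV}, 2006.

\bibitem{Cook} B. Cook, A. Gotsman, A. Podelski, A. Rybalchenko, M. Y. Vardi. Proving that programs eventually do something good. In \emph{POPL}, 2007.

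\bibitem{DLO} J. A. De Loera, S. Onn. All linear and integer programs are slim 3-way transportation programs. \emph{SIAM J. Optim.} 17, 2006.

\bibitem{Evertse} J.-H. Evertse. On sums of $S$-units and linear recurrences. \emph{Compositio Math.} 53, 225--244, 1984.

\bibitem{FH} C. Fuchs, S. Heintze. On the growth of linear recurrences in function fields. arXiv:2006.11074, Appendix.

\bibitem{HW} G. H. Hardy, E. M. Wright. \emph{An Introduction to the Theory of Numbers}. Oxford University Press, 5th edition, 1979.

\bibitem{HOW} M. Hosseini, J. Ouaknine, J. Worrell. Termination of linear loops over the integers. In \emph{ICALP}, 2019.

\bibitem{KKOW} T. Karimov, E. Kelmendi, J. Ouaknine, J. Worrell. Multiple reachability in linear dynamical systems. arXiv:2403.06515.

\bibitem{LBP} L. Le Bruyn, C. Procesi. Semisimple representations of quivers. \emph{Trans. Amer. Math. Soc.} 317, 1990.

\bibitem{Masser} D. W. Masser. Linear relations on algebraic groups. In \emph{New Advances in Transcendence Theory}, Cambridge University Press, 1988.

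\bibitem{Mat} Yu. Matiyasevich. \emph{Hilbert's Tenth Problem}. MIT Press, 1993.

\bibitem{H10Q} OpenAI. Hilbert's tenth problem over the rational numbers. Preprint, September 2026, \url{github.com/openai/math}.

\bibitem{Osada} H. Osada. The Galois groups of the polynomials $X^n+aX^l+b$. \emph{J. Number Theory} 25, 1987.

\bibitem{OPW} J. Ouaknine, J. Sousa Pinto, J. Worrell. On termination of integer linear loops. In \emph{SODA}, 2015.

\bibitem{OWlow} J. Ouaknine, J. Worrell. Positivity problems for low-order linear recurrence sequences. In \emph{SODA}, 2014.

\bibitem{OWsimple} J. Ouaknine, J. Worrell. Ultimate Positivity is decidable for simple linear recurrence sequences. In \emph{ICALP}, 2014.

\bibitem{RMM} R. Rebiha, A. V. Moura, N. Matringe. On the termination of linear and affine programs over the integers. arXiv:1409.4230.

\bibitem{Selmer} E. S. Selmer. On the irreducibility of certain trinomials. \emph{Math. Scand.} 4, 1956.

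\bibitem{Tiwari} A. Tiwari. Termination of linear programs. In \emph{CAV}, 2004.

\bibitem{XZ} B. Xia, Z. Zhang. Termination of linear programs with nonlinear constraints. arXiv:0904.3588.

\bibitem{SLC1} \emph{On the termination of linear constraint loops}. Preprint, arXiv:2612.20477.

\bibitem{SLC2} \emph{Termination is undecidable for linear constraint loops over the integers}. Preprint, arXiv:2612.41275.

\bibitem{Skolem} \emph{The Skolem problem in arbitrary order and positivity for simple recurrences}. Preprint, arXiv:2612.33319.

\bibitem{Pos} \emph{Effective noncancellation and positivity for simple linear recurrences}. Preprint, arXiv:2612.20630.

\end{thebibliography}
\end{document}
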